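\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\cL}{\mathcal{L}}

\title{A $(2+\varepsilon)$-Approximation in Almost Quadratic Time for Survivable
Network Design with Edge Duplication and Bounded Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized survivable network design problem with edge duplication, we
seek a cheapest multiset of edges that contains $r(u,v)$ edge-disjoint paths
between every two terminals $u,v$. Primal-dual algorithms run in about quadratic
time when the requirements are bounded, but their ratio grows with the largest
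requirement. Jain's iterative rounding has ratio $2$, but it solves a new linear
program in every round and may need a round for each edge.

We show that, for bounded requirements, one can have almost the speed of the
former and almost the ratio of the latter. For all fixed $k$ and
$\varepsilon,\gamma>0$, we give a randomized $(2+\varepsilon)$-approximation
algorithm for requirements at most $k$ that runs in time $O(n^{2+\gamma})$, given
the distances between the $n$ terminals. This is almost linear in the size of
that input. The constants hidden in the running time are very large.
\end{abstract}

\section{Introduction}

An instance of the \emph{generalized survivable network design problem} consists
of an undirected graph $G=(V,E)$, costs $c(e)\ge0$, and integer requirements
$r(u,v)\ge0$. A vertex is a \emph{terminal} if it has a positive requirement.
With $f(S)=\max_{u\in S,v\notin S}r(u,v)$, the problem is
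\begin{equation}\tag{IP}\label{ip}
 \min\Big\{\sum_{e\in E}c(e)x(e)\ :\ x(\delta(S))\ge f(S)\ \ \forall S\subset V,\
 x\ge0 \text{ integer}\Big\},
\end{equation}
where $\delta(S)$ is the set of edges leaving $S$. An edge may be bought several
times. We write $\opt$ for the optimum, $n$ for the number of terminals and $k$
for the largest requirement.

There are two classical approaches. The primal-dual method gives ratio $2k-1$ in
time about $k^2|V|^2$~\cite{WGMV,GGW}, and a refinement gives ratio
$O(\log k)$~\cite{GGPSTW}. Jain~\cite{Jain} obtained ratio $2$ by showing that
every vertex of the relaxation has a coordinate of value at least $1/2$. His
algorithm buys that edge and solves the relaxation again. The expense of doing so
motivates Open Problem~4 of Williamson and Shmoys~\cite{WS}, which asks for a
primal-dual $2$-approximation.

Our starting point is the work of Feldmann, K\"onemann, Pashkovich and
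Sanit\`a~\cite{FKPS}, who replaced Jain's exact solver by multiplicative weights.
Their $(2+\varepsilon)$-approximation solves $O(|E|^2)$ linear programs, each to
accuracy $\varepsilon/|E|$, and computes $\tilde O(|E|^5/\varepsilon^3)$
Gomory--Hu trees in total. They asked whether the repeated solving can be avoided.
Chalermsook et al.~\cite{CHNSSY} likewise identify iterative rounding as an
obstacle to a fast $2$-approximation. We remove this obstacle for \eqref{ip} when
$k$ is bounded.

\begin{theorem}\label{thm:main}
For all fixed $k$ and $\varepsilon,\gamma>0$ there is a randomized algorithm for
\eqref{ip} with requirements at most $k$ that, given the shortest-path distances
between the $n$ terminals, runs in time $O(n^{2+\gamma})$. With high probability
it returns a multiset of terminal pairs whose shortest paths form a solution of
cost at most $(2+\varepsilon)\opt$.
\end{theorem}

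\begin{crl}\label{crl:graph}
For fixed $k,\varepsilon,\gamma$, a $(2+\varepsilon)$-approximate solution of
\eqref{ip} can be computed from $G$, with high probability, in time
$O(n(|E|+|V|\log|V|)+n^{2+\gamma})$.
\end{crl}

Throughout, running times suppress factors polynomial in the bit length of one
distance. The main ingredient is a fast way to round one given fractional
solution.

\begin{theorem}\label{thm:round}
Fix $k$ and $\eta,\gamma>0$. Let $d$ be a metric on $n$ points with minimum
spanning tree length $\mst$, and let $x\ge0$ be a vector indexed by pairs of
points, with cost $d(x)$ and local edge-connectivities $\lambda_x$. In time
$O(n^{2+\gamma})$ one can find, with high probability, a multigraph of cost at most
$(2+\eta)d(x)+\eta\,\mst$ in which every pair $u,v$ has connectivity at least
$\min\{k,\lfloor\lambda_x(u,v)\rfloor\}$.
\end{theorem}

The scope of these results is narrower than that of~\cite{FKPS}, which allows
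unbounded proper functions and is strongly polynomial. We need bounded
requirements and edge duplication, and our constants are far too large for
practice. We also do not answer the question of Williamson and Shmoys as posed,
since we still call an LP solver, although only on subproblems of size
$n^{O(\gamma)}$.

The difficulty is that a vertex of the relaxation may have very few large
coordinates, so that one round achieves little. We use the metric to isolate this
situation. At a small cost, the network can be cut into \emph{parts} that are
each attached to at most two highly connected \emph{hubs}. In a part with one
hub, every vertex is close to that hub. There, a randomly perturbed solution of
low accuracy either has many large edges or exposes many small pieces that can be
cut off cheaply. A part with two hubs can be assumed to be small. We replace it,
\emph{with no loss in the factor $2$}, by a gadget with a single fractional edge.
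This relies on a unit of slack in Jain's counting argument. One such stage divides
the number of vertices by $\Omega(n^{\gamma})$, so constantly many stages suffice.

\paragraph*{Further related work}
Goemans and Bertsimas~\cite{GB} gave fast heuristics of ratio $O(\log k)$ for
requirements of the form $\min\{r_u,r_v\}$. For uniform spanning requirements, the
relaxation can be approximated in nearly linear time~\cite{CQ,CHNSSY}, and
\cite{CHNSSY} obtain ratio $2+\varepsilon$ without duplication in time
$\tilde O((|E|+k^2|V|^{1.5})/\varepsilon^2)$. Their rounding uses arborescences
and is specific to that case. Even for $2$-edge-connected spanning subgraphs, the
primal-dual ratio was pushed below $3$ only recently~\cite{DI}. We know of no
earlier algorithm for non-uniform requirements with ratio $2+\varepsilon$ and
running time close to quadratic.

We borrow several ideas. Our counting uses the fractional tokens of Nagarajan,
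Ravi and Singh~\cite{NRS}. Rounding by projecting a Gaussian point is due to
Rothvoss~\cite{Ro}. Our gadgets are in the spirit of protrusion
replacement~\cite{BFLPST}, and we find them by a convex decomposition as
in~\cite{CV}. Our LP solver boosts a crude dual oracle, as Sherman~\cite{Sh} does
for flows.

\paragraph*{Organization}
Section~\ref{sec:iter} sharpens Jain's lemma, and Section~\ref{sec:mw} solves the
relaxation. Sections~\ref{sec:two} and~\ref{sec:one} treat parts with two hubs and
with one hub. Section~\ref{sec:dec} constructs the parts, and
Section~\ref{sec:end} proves the theorems.

\section{Iterative rounding}\label{sec:iter}

Fix $k$ and $\gamma$. We prove running times of the form $n^{2+O(\gamma)}$ and
rescale $\gamma$ at the end. We assume that $n$ is large, and that accuracy
parameters such as $\eta$ are small and have integer reciprocals.

A \emph{network} $x$ on a metric space $(V,d)$ is a list of edges, each with a
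\emph{value} $x(e)\in[0,1]$ and a \emph{price} $c(e)\ge0$. Put
\[
 c(x)=\sum_e c(e)x(e),\qquad d(x)=\sum_e d(e)x(e),\qquad
 r_x(u,v)=\min\{k,\lfloor\lambda_x(u,v)\rfloor\}.
\]
A \emph{link} is a new edge between two points, and its price is their distance.
A \emph{rounding} of $x$ is a subset of its edges together with a multiset of
links, in which every pair $u,v$ has connectivity at least $r_x(u,v)$.

We may modify $x$ in any way that does not decrease $r_x$, provided that the new
edges are links or stand for paths of old edges and links. In particular, we may
replace an edge by a path with the same ends and the same value. We may also
assume $c(e)\le d(e)$, since a more expensive edge can be replaced by a link.

For polynomially bounded integer capacities, a Gomory--Hu tree of a graph with $m$
edges can be found in time $m^{1+o(1)}$ with high probability~\cite{ALPS}.
Requirements can be represented by the pairs of a maximum-weight spanning tree. So
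one Gomory--Hu tree finds a violated cut or shows that none exists.

Consider integer requirements, a multigraph of \emph{fixed} edges, and a set $F$
of further edges. Let $g(S)$ be $f(S)$ minus the number of fixed edges in
$\delta(S)$. Let $y>0$ on $F$ satisfy $y(\delta(S))\ge g(S)$ for all $S$. Call $S$
\emph{tight} if equality holds and $g(S)\ge1$. By Jain's uncrossing
lemma~\cite{Jain}, the incidence vectors in $\mathbb R^F$ of the tight cuts have a
basis given by a laminar family $\cL$ of tight sets. These sets can be chosen to
avoid any prescribed vertex. The \emph{null space} consists of the vectors
orthogonal to all tight cuts, and it has dimension $|F|-|\cL|$.

A set $S\in\cL\cup\{V\}$ \emph{owns} an end of an edge if it is the smallest set
containing that end. It owns the edge itself if it is the smallest set containing
both ends. Define
\[
 t(S)=\sum_{\text{ends of edges $e$ owned by }S}y(e)
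 +\sum_{\text{edges $e$ owned by }S}(1-2y(e)).
\]

\begin{lemma}\label{lem:token}
Suppose that $y\le1/2$, with equality for at most one edge $e_0$.
\begin{enumerate}
\item[(a)] The $t(S)$ are nonnegative integers with sum $|F|$. For $S\in\cL$ we
have $t(S)\ge1$, unless $S$ owns $e_0$ and the null space vanishes on $e_0$.
\item[(b)] If $\cL\ne\emptyset$, then $t(V)\ge2$.
\end{enumerate}
Hence, if $\cL\neq\emptyset$, the null space has dimension at least $2$, or it is
nonzero and vanishes on $e_0$.
\end{lemma}

\begin{proof}
Each edge contributes $1$ in total. Summing over the children $C$ of $S$, we have
\[
 t(S)=y(\delta(S))-\sum_C y(\delta(C))+|\{e: S\text{ owns }e\}|,
\]
which is an integer. If $t(S)=0$, then $S$ owns no end and no edge other than
$e_0$. The vector of $\delta(S)$ minus those of its children is then a multiple of
the unit vector of $e_0$. It is nonzero by independence. This proves (a).

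Let $S_1,\dots,S_p$ be the maximal sets of $\cL$. The cut $\delta(S_i)$ has at
least two edges of $F$, and at most one of them has value $1/2$. So it has at
least $2g(S_i)+1$ such edges. Let $q$ be the number of edges in exactly one of
these cuts. Then $V$ owns at least $\sum_i g(S_i)+(p+q)/2$ edges, and so
$t(V)\ge(p+q)/2$. If $p=1$, then $q\ge3$. If $p=2$, then $q\ge1$ by independence.
In all cases $t(V)>1$.
\end{proof}

The slack in (b) allows us to discard an edge of value $1/2$ for free.

\begin{lemma}\label{lem:half}
Suppose that $x$ meets some integer requirements together with some fixed edges
and at most one extra edge of value $1/2$. In polynomial time one can find a
subset of the edges of $x$, of price at most $2c(x)$, that meets them together
with the fixed edges alone.
\end{lemma}

\begin{proof}
Run Jain's algorithm while holding the extra edge at $1/2$. That is, compute an
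optimal vertex, delete the edges at $0$, buy those at $1/2$ or more, and repeat.
If all remaining variables were in $(0,1/2)$, Lemma~\ref{lem:token} would give a
nonzero null vector vanishing on the extra edge. This is impossible at a vertex.
In the end all cuts and requirements are integers apart from the extra edge, so
that edge can be dropped.
\end{proof}

\section{Multiplicative weights method}\label{sec:mw}

We will repeatedly need to make a network sparse.

\begin{lemma}\label{lem:sparse}
Let $x$ be a network with $O(n^2)$ edges on $N\le n$ points, and let
$\ell\ge\mst+d(x)$. For fixed $\eta$, one can find in time $\tilde O(n^2)$ a network
$\tilde x$ with $O(N\log n)$ edges whose values are multiples of $1/Q$, where
$Q=O(\log n)$. With high probability, $c(\tilde x)\le c(x)+O(\eta\ell)$,
$d(\tilde x)=O(\ell)$, and $\tilde x(\delta(S))\ge\min\{k,x(\delta(S))\}$ for all
$S$.
\end{lemma}

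\begin{proof}
Add the links of a minimum spanning tree with value $\eta$, so that every cut has
value at least $\eta$. Round the values independently and without bias to adjacent
multiples of $1/Q_0$, where $Q_0=\Theta(\eta^{-3}\log n)$. By Karger's sampling
theorem~\cite{Ka}, every cut keeps a $1-\eta$ fraction of its value. Since
$c(e)\le d(e)\le\ell$, Chernoff bounds show that price and length grow by
$O(\eta\ell)$.

Now add, parallel to each edge, a link with $2\eta$ times its value. This restores
all cuts. Finally, let $Q=Q_0/\eta$ and view the network as a multigraph of units of
value $1/Q$. Keep the first $kQ$ forests of a sparse certificate~\cite{NI}.
\end{proof}

Let $\lp$ be the value of the relaxation of \eqref{ip} on the complete graph of a
metric with $n$ points. Note that $\lp\le k\,\mst$.

\begin{lemma}\label{lem:lp}
For fixed $\eta$, a feasible $x$ with $d(x)\le\lp+O(k\eta)\mst$ can be found with
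high probability in time $n^{2+O(\gamma)}$.
\end{lemma}

\begin{proof}
Compute a spanner $H$ of stretch $\alpha=O(1/\gamma)$ with $O(n^{1+\gamma})$ edges
and length $O(n^\gamma)\mst$~\cite{ES}. Choose an integer $1/\zeta=O(n^\gamma)$
with $\zeta d(H)\le\eta\,\mst$. Fix a budget $B$, and give every pair $e$ the
weight $w(e)=1$.

In one iteration, let $x(e)=Bw(e)/(d(e)\sum_{e'}w(e'))$, so that $d(x)=B$. Truncate
$x$ at $k$ and apply Lemma~\ref{lem:sparse} to get $\tilde x$. Start with
$J=\emptyset$ and $\mu=0$, and let $L(e)=\sum_{S:e\in\delta(S)}\mu_S$. While
$\tilde x+\zeta H+kJ$ violates some cut $S$, raise $\mu_S$ until an edge
$e\in H\cap\delta(S)$ has $L(e)=d(e)$, and add $e$ to $J$. This takes at most $|H|$
Gomory--Hu trees. If $d(J)\le\eta\,\mst$, return $\tilde x+\zeta H+kJ$, which costs
at most $B+O(k\eta)\mst$.

Otherwise let $U=\sum_S\mu_Sf(S)$. Each raised cut contains at most $k/\zeta$ edges
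of $H$, so $U\ge\zeta d(J)/k\ge\eta\zeta\,\mst/k$. The function $L$ is an $\ell_1$
metric, and it is at most $d$ on $H$. Hence $L\le\alpha d$ on all pairs. We
estimate all values $L(e)$ within $1\pm\eta$ by a Cauchy sketch of dimension
$O(\eta^{-2}\log n)$~\cite{In}, in time $\tilde O(n^{2+\gamma})$. With the estimates
$\tilde L$, we multiply each $w(e)$ by $1+\eta\tilde L(e)/(2\alpha d(e))$.

Every raised cut is violated by $x$, so $\sum_e x(e)L(e)\le U$. An optimal solution
$x^*$ has $\sum_e x^*(e)L(e)\ge U$. Consider
\[
 \Psi=\ln\sum_e w(e)-\sum_e\frac{x^*(e)d(e)}{\lp}\ln w(e).
\]
This is nonnegative and starts below $2\ln n$. In one iteration it changes by at
most
\[
 \frac{\eta U}{2\alpha}\Big(\frac{1+\eta}{B}-\frac{(1-\eta)^2}{\lp}\Big).
\]
If $B\ge(1+10\eta)\lp$, this is $-\Omega(\eta^2U/(\alpha B))$, and so we return
within $n^{O(\gamma)}$ iterations. We try the $O(k/\eta)$ relevant multiples of
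$\eta\,\mst$ as budgets, in increasing order and for that many iterations each.
\end{proof}

\section{Parts with two hubs}\label{sec:two}

In this section $x$ is the union of two edge-disjoint networks $H_1$ and $H_2$
that share exactly two vertices $u$ and $v$. Let $a$ and $b$ be the
$u$--$v$ connectivities in $H_1$ and $H_2$, and put
\[
 m=\min\{a,b\},\qquad \rho=r_x(u,v)=\min\{k,\lfloor a+b\rfloor\}.
\]
We write $H+\beta$ for $H$ with an additional edge $uv$ of capacity $\beta$. For
pairs inside one side, the other side acts as such an edge. The next lemma shows
that only pairs inside a side matter, and limits what they need from the other
side.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item[(a)] A graph that meets $r_x$ on all pairs within $H_1$ and within $H_2$
meets $r_x$ on all pairs.
\item[(b)] Suppose that $a+\beta\ge\rho$, and that $\beta\ge m$ or $\rho=k$. Then
$H_1+\beta$ meets $r_x$ on all pairs within $H_1$. The same holds with the sides
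exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p$ and $q$ lie on different sides, with $r=r_x(p,q)$. It suffices to show
that $u$ or $v$ is $r$-connected to both of them in $x$. If not, there are sets
$U\ni u$ and $U'\ni v$, both with cut value below $r$, that avoid $p$ and $q$.
The vertices of $H_1$ outside $U\cup U'$ form a set separating $p$ from $q$, and so
do those of $H_2$. These two cuts are disjoint and lie in
$\delta(U)\cup\delta(U')$. Their total value is thus below $2r$, a contradiction.

(b) Let $U$ be a set of vertices of $H_1$ that separates a pair $p,p'$ with
$r=r_x(p,p')$, and let $z$ be its cut value in $H_1$. If $U$ does not separate $u$
from $v$, then $z\ge r$. Otherwise $z+\beta\ge\rho$, so we may assume $r>\rho$. Then
$\rho<k$, $\beta\ge m$ and $r>a+b$.

Extending $U$ by a minimum cut of $H_2$ gives $z+b\ge r$. Let $X$ be a minimum
$u$--$v$ cut of $H_1$. It does not separate $p$ from $p'$, because $a+b<r$. So
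$U\triangle X$ separates $p$ from $p'$ but not $u$ from $v$, which gives
$z+a\ge r$. Hence $z+\beta\ge z+m\ge r$.
\end{proof}

\begin{lemma}\label{lem:gadget}
With one maximum flow in $H_2$ and time polynomial in the size of $H_1$, one can
find a number $c_0\ge0$ and a network $x'$ with the following properties.
\begin{enumerate}
\item[(a)] The network $x'$ arises from $x$ by replacing $H_1$ with a gadget that
has $O(k)$ edges and at most one inner vertex $w$. Moreover,
$c_0+2c(x')\le2c(x)$.
\item[(b)] A rounding of $x'$ with no link at $w$ yields a rounding of $x$ that
costs at most $c_0$ more. If there are links at $w$, the same holds after moving
them to $u$ and adding $k$ links $uv$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose what the two sides must offer each other, namely $\alpha\le a$
and $\beta\le b$.
\begin{itemize}
\item \emph{Case A: $\rho=k$ or $2m\le\rho$.} Choose $\alpha+\beta=\rho$. If
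$\rho<k$, the side of smaller connectivity offers $m$ and the other offers
$\rho-m\ge m$.
\item \emph{Case B: $\rho<k$ and $2m>\rho$.} Choose $\alpha=\beta=m$. Here
$\rho=\lfloor2m\rfloor$, and $2m$ is not an integer.
\end{itemize}
By Lemma~\ref{lem:sep}(b), $H_1+\beta$ and $H_2+\alpha$ meet $r_x$ on their own
pairs.

Write $\alpha=j+\theta_0$ with $j$ an integer and $0\le\theta_0<1$. Let
$\beta(\theta)=\rho-j-\theta$ in Case~A and $\beta(\theta)=j+\theta$ in Case~B. For
a vector $y$ on the edges of $H_1$, call $(y,\theta)$ \emph{admissible} if
$\lambda_y(u,v)\ge j+\theta$ and $y+\beta(\theta)$ meets $r_x$ within $H_1$. The
values of $H_1$ are admissible with $\theta_0$. An edge set $Z$ of $H_1$ has
\emph{type} $(A,B)$ if $\lambda_Z(u,v)\ge A$ and $Z+B$ meets $r_x$ within $H_1$.

Suppose that $(y,\theta)$ is admissible with $\theta\in\{0,1/2,1\}$. Apply
Lemma~\ref{lem:half} to $y+\beta(\theta)$, with the integer requirement
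$j+\theta+\beta(\theta)$ on the pair $u,v$. This gives an edge set of type
\begin{equation}\label{eq:type}
 \big(\lceil j+\theta\rceil,\ \lfloor\beta(\theta)\rfloor\big).
\end{equation}
Its price is at most $\sum_e c(e)\min\{1,2y(e)\}$, since edges of value at least
$1/2$ can be bought first.

In Case~A with $\theta_0=0$ or $\theta_0\ge1/2$ we use this directly, in the latter
case with $\theta=1/2$. We get a set $Z_0$ of type
$(\lceil\alpha\rceil,\rho-\lceil\alpha\rceil)$ and price at most $2c(H_1)$. The
gadget consists of $\lceil\alpha\rceil$ edges $uv$ of value $1$ and price $0$.

\medskip\noindent\emph{Moving $\theta$.}
In the remaining cases, let $I$ be the interval $[0,1/2]$ or $[1/2,1]$ that has
$\theta_0$ in its interior. Put $\vartheta=\min\{\theta_0,1-\theta_0\}$. A
\emph{state} is an admissible $(y,\theta)$ with $\theta\in I$, in which every edge
is bought (value $1$), deleted, or \emph{open} (value in $(0,1/2)$). Its potential
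is $\sum_e c(e)\min\{1,2y(e)\}$. It is \emph{final} if $\theta$ is an end of $I$.
Buying the edges of $H_1$ of value at least $1/2$ gives a first state.

Given a state, consider the polytope of admissible pairs in which the open edges
range over $[0,1/2]$ and $\theta$ ranges over $I$. The potential is affine on it.
We claim that at every vertex, $\theta$ is an end of $I$ or an open edge has value
$0$ or $1/2$. Suppose not. We express admissibility as an ordinary system of
connectivity requirements.

In Case~A, add $\rho-j-1$ fixed edges $uv$ and an edge $uv$ of value $1-\theta$.
The condition $\lambda_y(u,v)\ge j+\theta$ is then the requirement $r_x(u,v)=\rho$.

In Case~B, add a vertex $w'$. Join it to $u$ by $j$ fixed edges and an edge of value
$\theta$. Join it to $v$ by $j+1$ fixed edges and an edge of value $1-\theta$.
Require connectivity $2j+2$ between $w'$ and $v$. This requirement is equivalent to
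$\lambda_y(u,v)\ge j+\theta$. The set $\{w'\}$ is tight, so null vectors keep the
sum of the two new values equal to $1$.

In both cases exactly one fractional edge has value above $1/2$. Split it into two
equal parallel edges. By Lemma~\ref{lem:token} the null space has dimension at
least $2$, which is also true if there is no tight set. Only one dimension comes
from shifting value between the two halves. So $(y,\theta)$ can be moved in both
directions along some line, which proves the claim.

We maintain a convex combination of at most two states, with mean $\theta$ equal to
$\theta_0$ and mean potential at most $2c(H_1)$. Take the non-final state with the
most open edges, and write it as a convex combination of vertices~\cite{GLS}. In
each vertex, delete the edges at $0$ and buy those at $1/2$. This keeps the
potential. There is one constraint on the mean, so we can pass to a combination of
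at most two of the available states without increasing the mean potential.

Count a final state as having $-1$ open edges. Then the pair of counts, in
decreasing order, decreases lexicographically. After polynomially many steps both
states are final, and the one with $\theta=1/2$ has weight $2\vartheta$. By
\eqref{eq:type} we obtain $Z_0$ from the integer end of $I$ and $Z_1$ from
$\theta=1/2$, with
\begin{equation}\label{eq:mix}
 (1-2\vartheta)c(Z_0)+2\vartheta c(Z_1)\le2c(H_1).
\end{equation}

\medskip\noindent\emph{The gadget.}
The types and gadgets are as follows.
\begin{center}
\begin{tabular}{l|c|c|l}
case & type of $Z_0$ & type of $Z_1$ & gadget edges\\\hline
A, $\theta_0<1/2$ & $(j,\rho-j)$ & $(j+1,\rho-j-1)$ &
 $j\times uv$, $e^*=uv$\\
B, $\theta_0<1/2$ & $(j,j)$ & $(j+1,j)$ &
 $j\times uw$, $(j+1)\times wv$, $e^*=uw$\\
B, $\theta_0>1/2$ & $(j+1,j+1)$ & $(j+1,j)$ &
 $(j+1)\times uw$, $(j+1)\times wv$, $e^*=wv$
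\end{tabular}
\end{center}
In each row $Z_1$ also has the type of $Z_0$, so we may assume $c(Z_1)\ge c(Z_0)$.
The edge $e^*$ has value $\vartheta$ and price $c(Z_1)-c(Z_0)$. All other gadget
edges have value $1$ and price $0$. With $c_0=c(Z_0)$, part (a) follows from
\eqref{eq:mix}.

Every gadget has $u$--$v$ connectivity at least $\alpha$, so $r_{x'}\ge r_x$ within
$H_2$. Take a rounding of $x'$ with no link at $w$. We may assume that it contains
the gadget edges of price $0$. Let $i=1$ if it contains $e^*$, and $i=0$ otherwise.
Replace the gadget by $Z_i$. The set $Z_i$ connects $u$ and $v$ at least as well as
the gadget did, so the pairs within $H_2$ remain satisfied.

Let $B'$ be the $u$--$v$ connectivity of the rounding outside the gadget.
\begin{itemize}
\item In Case~A we have $r_{x'}(u,v)\ge\rho$. So $B'\ge\rho-j-i$, or
$B'\ge\rho-\lceil\alpha\rceil$ for the gadget without $e^*$.
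\item In the second row, $k\ge\rho+1=2j+1$ and $\lambda_{x'}(w,v)\ge2j+1$. Hence
$j+1+B'\ge2j+1$.
\item In the third row, $k\ge\rho+1=2j+2$ and
$\lambda_{x'}(w,v)\ge(j+2-\theta_0)+(j+\theta_0)$. Hence $j+1+i+B'\ge2j+2$.
\end{itemize}
In each case $B'$ is at least the second entry of the type of $Z_i$. So the pairs
within $H_1$ are satisfied, and Lemma~\ref{lem:sep}(a) applies.

If there are links at $w$, merge $w$ into $u$. The $k$ new links $uv$ then replace
the gadget for the pairs within $H_2$, and $Z_0$ satisfies the pairs within $H_1$.
\end{proof}

\section{Parts with one hub}\label{sec:one}

\begin{lemma}\label{lem:one}
Let $x$ be a network with at most $M\le n^{O(1)}$ vertices and edges in total,
whose values have a polynomially bounded common denominator. Suppose that every
vertex can be linked to a vertex $h$ at price at most $R$. For $\xi\le n^{-\gamma}$
with $1/\xi\le n^{O(1)}$, a rounding of price at most $2c(x)+O(\xi RM)$ can be
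found with high probability in time $M^{2+o(1)}\xi^{-O(1)}$.
\end{lemma}

Scale so that $R=1$. We may assume that all prices are at most $2$, since an edge
can be simulated by two links to $h$. We may also assume $M\ge\xi^{-20}$, since
otherwise Jain's algorithm is fast enough. Buy all edges of value at least $1/2$.
Bought edges have value $1$, and the other edges form the \emph{open} set $F$. Let
$P$ be the polytope of all $y\in[0,1]^F$ that, together with the bought edges, meet
the current $r_x$.

Our first tool projects approximately onto $P$ by dual coordinate ascent, in the
manner of Hildreth~\cite{Hi}. Let $\zeta=\xi^{36}$ and $\tau=\zeta^2/k$.

\begin{lemma}\label{lem:proj}
Let $p\in(\tau\mathbb Z)^F$ and $\Pi=\sum_e(|p(e)|+1)$, and put
$q(y)=\frac12\|y-p\|_2^2$. In $O(\Pi/(\tau\zeta))$ steps, each using one Gomory--Hu
tree, one can find $y\in P\cap(\tau\mathbb Z)^F$ with
$q(y)\le\min_Pq+2\zeta\Pi$.
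\end{lemma}

\begin{proof}
For $\mu\ge0$, let
\[
 G(\mu)=\min_{z\in[0,1]^F}\Big\{q(z)-\sum_S\mu_S\big(z(\delta(S))-g(S)\big)\Big\}.
\]
The minimizer $z$ is obtained by clipping
$p(e)+\sum_{S:e\in\delta(S)}\mu_S$ to $[0,1]$. Put $y=\min\{1,z+\zeta\}$. Starting
from $\mu=0$, apply the following steps while possible. If $y$ violates a cut $S$,
increase $\mu_S$ by $\tau$. If $\mu_S>0$ and $z(\delta(S))\ge g(S)+\zeta$, decrease
$\mu_S$ by $\tau$.

A cut violated by $y$ has at most $k/\zeta$ open edges. One of them has $y(e)<1$,
because the all-ones vector is feasible. So $z$ violates the cut by at least
$\zeta$. The derivative of $G$ in $\mu_S$ is $g(S)-z(\delta(S))$, and it is
$(k/\zeta)$-Lipschitz in $\mu_S$. Each step therefore increases $G$ by at least
$\tau\zeta/2$. Since $G\le\min_Pq$ and $q$ varies by at most $\Pi$ on the cube, the
number of steps is as claimed.

All open values of $x$ are below $1/2$. So the all-ones vector has slack at least
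$1$ on every cut with $g(S)\ge1$. Evaluating the minimand of $G$ there and using
$G(\mu)\ge G(0)$ gives $\sum_S\mu_S\le\Pi$. At termination,
$q(y)-G(\mu)\le\zeta\Pi+\zeta\sum_S\mu_S\le2\zeta\Pi$.
\end{proof}

Our second tool is expander decomposition. The \emph{size} $\omega(v)$ of a vertex
is one plus its number of incident edges, so that $\omega(V)\le2M$. Replace each
edge by parallel copies of value $\tau$, and add loops until each vertex has
weighted degree $\omega(v)$. The algorithm of Saranurak and Wang~\cite{SW}, with
parameter $\xi^3$, runs in time $M\xi^{-O(1)}$. It partitions the vertices into
\emph{clusters} such that the following hold.
\begin{itemize}
\item The edges between clusters have total value $O(\xi^3M\log^3n)$.
\item If $C$ is a cluster and $A\subseteq C$ has $\omega(A)\le\omega(C)/2$, then the
edges between $A$ and $C\setminus A$ have value at least $\xi^3\omega(A)$.
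\end{itemize}
A cluster $C$ is \emph{loose} if $h\notin C$, $\omega(C)\le\xi^{-9}$, and its cut
has value at most $\xi\omega(C)$.

\begin{algorithm}
\caption{Rounding a part with one hub. Here $\sigma=\xi^{-11}$, and $C_0$ is a
large constant.}\label{alg:one}
\begin{algorithmic}[1]
\For{at most $\xi^{-11}$ rounds, while $x(F)>C_0\xi M$}
 \State draw $\nu\sim N(0,\sigma^2I)$ on $F$; skip the round if
  $\|\nu\|_1>4\sigma M$
 \State round $\nu-\xi^{-23}c$ to multiples of $\tau$, project it to $y$ by
  Lemma~\ref{lem:proj}, and set $x\gets y$ on $F$
 \State compute the clusters, and replace each edge $pq$ leaving a loose cluster by
  links $ph,hq$ of the same value
 \State round each loose cluster, together with $h$, by Jain's algorithm, and
  remove the cluster
 \State buy every open edge of value at least $1/2-2\xi$
\EndFor
\State complete the solution by the primal-dual algorithm of~\cite{GGW}
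\end{algorithmic}
\end{algorithm}

Let $y^*$ be the exact projection of $\nu-\xi^{-23}c$ onto $P$. In
Algorithm~\ref{alg:one} we have $\Pi=O(\xi^{-23}M)$. Strong convexity, and the fact
that projection is $1$-Lipschitz, give
\begin{equation}\label{eq:close}
 \|y-y^*\|_2^2\le\xi^{12}M,\qquad\|y-y^*\|_1\le\xi^6M .
\end{equation}
Expanding $q(y)\le q(x)+2\zeta\Pi$, where $x$ is the previous vector, gives
\begin{equation}\label{eq:cost}
 c(y)\le c(x)+\xi^{23}\cdot O(\sigma M)=c(x)+O(\xi^{12}M).
\end{equation}

Let $\dim$ be the dimension of the smallest face of $P$ that contains $y^*$. The
divergence of the projection onto a polyhedron equals this dimension almost
everywhere~\cite{MW}. By Stein's identity,
\[
 \sigma^2\,\mathbb E[\dim]=\mathbb E\langle\nu,y^*\rangle
 \le\mathbb E\|\nu\|_1\le\sigma M.
\]
So with probability at least $1/2$ a round is \emph{good}, meaning that it is not
skipped and $\dim\le\xi^{10}M$.

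\begin{lemma}\label{lem:progress}
Suppose that in a good round fewer than $\xi^{10}M$ open edges have
$y(e)\ge1/2-2\xi$, and that the loose clusters have total size at most $\xi M$. Then
$x(F)=O(\xi M)$ after the round.
\end{lemma}

\begin{proof}
Let $F^*=\{e:0<y^*(e)<1\}$, and treat the edges with $y^*(e)=1$ as fixed. By
\eqref{eq:close}, at most $2\xi^{10}M$ edges have $y^*(e)\ge1/2-\xi$, and it
suffices to show that $y^*(F^*)=O(\xi M)$. Split each such edge of $F^*$ into three
equal parallel edges. All values are now at most $1/2-\xi$. Take a laminar basis
$\cL$ that avoids $h$. By Lemma~\ref{lem:token},
\[
 t(V)+\sum_{S\in\cL}(t(S)-1)\le\dim+4\xi^{10}M\le5\xi^{10}M .
\]

Let $e(S)$ be the number of edges owned by $S$, so that $t(S)\ge2\xi e(S)$. Call
$S$ \emph{heavy} if $S=V$ or $e(S)\ge1/\xi$. The inequality shows that the heavy
sets own at most $5\xi^9M$ edges, and that there are $O(\xi^{10}M)$ of them. The
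fractional edges leaving a child of $S$ have value at least $1$, and those leaving
$S$ have value at most $k$. So $S$ has at most $k+e(S)$ children.

Process the sets from the leaves upwards. A set \emph{collects} the edges it owns
and those collected by its children that have not been closed. We \emph{close} it
if it is heavy or has collected at least $\xi^{-5}$ edges. There are $O(\xi^5M)$
closed sets. The heavy sets collect $O(\xi^4M)$ edges in total, and every other set
collects at most $\xi^{-7}$.

For a closed set $S$ that is not heavy, its \emph{piece} is $S$ minus the closed
proper subsets of $S$. The pieces are disjoint. A tight cut has value at most $k$,
counting fixed edges. So the cuts of all closed sets, and hence those of all
pieces, have total value $O(k\xi^5M)$. By \eqref{eq:close}, the bound for the
pieces holds for $y$ as well.

An edge collected by a closed set that is not heavy either crosses a closed set or
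lies inside the corresponding piece. At most $2\xi^8M$ pieces have size above
$\xi^{-8}$, and they account for $O(\xi M)$ collected edges. It remains to show
that the other pieces have total size $O(\xi M)$. We split their vertices according
to the clusters that contain them.
\begin{itemize}
\item Clusters whose cut exceeds $\xi$ times their size have total size
$O(\xi^2M\log^3n)=O(\xi M)$.
\item The remaining clusters of size at most $\xi^{-9}$ are loose, except possibly
the one containing $h$. They have total size $O(\xi M)$.
\item A piece $X$ of size at most $\xi^{-8}$ fills at most half of any larger
cluster $C$. So $\xi^3\omega(X\cap C)$ is at most the value of the edges of
$\delta(X)$ inside $C$. Summing over $X$ and $C$ gives total size
$O(k\xi^2M)=O(\xi M)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
No step decreases $r_x$. After rerouting, $h$ separates each loose cluster from
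the rest, so the cluster can be rounded on its own. The remaining network never
gains edges. By Lemma~\ref{lem:progress}, a good round buys $\xi^{10}M$ edges,
removes size $\xi M$, or ends the loop. So $O(\xi^{-10})$ good rounds suffice, and
they occur with high probability.

Consider the price paid so far plus twice the fractional price of the open edges.
It starts at most at $2c(x)$. The projections increase it by $O(\xi M)$ in total, by
\eqref{eq:cost}. Removing a cluster $C$ increases it by $O(\xi\omega(C))$, and buying
an edge increases it by at most $8\xi$.

When the loop ends, the open edges have fractional price $O(\xi M)$. Give the bought
edges price $0$. The primal-dual algorithm pays at most $2k$ times the fractional
price and takes time $M^{2+o(1)}$~\cite{WGMV,GGW}. Finally, a round takes
$M\xi^{-O(1)}$ steps of Lemma~\ref{lem:proj}, each in time
$M^{1+o(1)}\xi^{-O(1)}$, and each loose cluster takes time $\xi^{-O(1)}$.
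\end{proof}

\section{Decomposing the metric}\label{sec:dec}

The hubs come from a lemma on unweighted graphs. Informally, every connected graph
has a scale at which it consists of tubes and of regions that are cheap to connect.

\begin{lemma}\label{lem:graph}
For every $\eta$ there is $D\ge1/\eta$ with the following property. Every connected
graph $H$ with $N\ge1/\eta$ nodes has a set $W$ of $O(\eta N)$ nodes such that
\begin{enumerate}
\item[(a)] every node is within distance $D$ of $W$, and
\item[(b)] every component of $H-W$ is adjacent to at most two components of $H[W]$.
\end{enumerate}
For fixed $\eta$, such a set can be found in nearly linear time.
\end{lemma}

\begin{proof}
We maintain a subtree $T$ and an integer $\rho$ such that every node is within
distance $\rho$ of $T$. We start with a spanning tree and $\rho=1$. If $T$ has
diameter at most $2\rho+2$, a single node serves as $W$. Otherwise delete all leaves
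of $T$, $\rho$ times in succession. If the resulting tree $T'$ has $q$ leaves, we
have deleted at least $\rho q$ nodes. A \emph{thread} is a maximal path of $T'$ whose
inner nodes have degree $2$. There are at most $2q$ threads.

Grow a breadth-first forest from $T'$, and let $\varphi(v)\in T'$ be the root of
$v$. The forest has depth at most $2\rho$. Put $A=100\rho$. An edge $vv'$ is a
\emph{jump} if $\varphi(v)$ and $\varphi(v')$ are more than $A$ apart in $T'$. These
two nodes are then \emph{jump points}, and $H$ joins them by a path with at most
$4\rho$ inner nodes. Choose a maximal set $t_1,\dots,t_b$ of jump points that are, in
$T'$, more than $A$ apart from each other and from all thread ends. Let $P_i$ be
such a short path from $t_i$ to a partner $t_i'$.

\medskip\noindent\emph{Shortening the tree.}
The balls of radius $A/2$ around the $t_i$ in $T'$ are disjoint paths.At least $b/2$ of them contain at most two of the nodes $t'_j$. In each such ball,
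delete on either side of $t_i$ a run of $10\rho$ consecutive nodes that contains no
$t'_j$. Each of these $t_i$ now lies in a component of its own, which does not
contain $t'_i$.

Viewed as edges between components, the paths $P_i$ therefore contain a forest with
at least $b/4$ edges. Add these paths, and restore just enough runs to reconnect
the graph. One run stays deleted for each path added. This saves at least
$(b/4)(10\rho-4\rho)\ge\rho b$ nodes. We obtain a tree with at most
$|T|-\rho(q+b)$ nodes, and every node is within distance $12\rho$ of it.

If $\rho(q+b)\ge\eta^2N$, we repeat with this tree. This happens at most $\eta^{-2}$
times. So we may assume that $\rho(q+b)<\eta^2N$, with $\rho$ bounded in terms of
$\eta$.

\medskip\noindent\emph{Choosing $W$.}
Cut the interior of each thread of $T'$ into \emph{blocks} of $A/\eta$ nodes and one
shorter remainder. A block is \emph{clean} if it has no jump point. By maximality of
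the $t_i$, only $O(q+b)$ blocks are not clean. Divide each clean block into $1/\eta$
intervals of $A$ nodes, and select an interval $J$ that minimizes
$|\varphi^{-1}(J)|$. Put the connected set $\varphi^{-1}(J)$ into $W$. This uses at
most $\eta N$ nodes.

Removing the selected intervals breaks $T'$ into subtrees. Call such a subtree
\emph{plain} if it lies between the intervals of two consecutive clean blocks. The
other subtrees number $O(q+b)$, have $O((q+b)A/\eta)=O(\eta N)$ nodes, and contain
all jump points. Put them into $W$. Call two of them related if a jump joins their
preimages. For each edge of a spanning forest of this relation, add the
corresponding short path to $W$. This adds $O((q+b)\rho)$ nodes.

Every node is within distance $2\rho+2A/\eta$ of $W$, which gives (a). An edge that
is not a jump cannot pass over a selected interval. So a component of $H-W$ is of
one of two kinds. It may lie in the preimage of a plain subtree, and then it is
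adjacent only to two of the sets $\varphi^{-1}(J)$. Otherwise it lies in the
preimage of one connected class of related subtrees, and then all its neighbours
lie in one component of $H[W]$.
\end{proof}

We can now carry out one stage of the algorithm.

\begin{lemma}\label{lem:stage}
For every fixed $\eta$ there is a constant $C$ with the following property. Let $x$
be a network with $O(n^2)$ edges on $N$ points, where $Cn^\gamma\le N\le n$, and let
$\ell=\mst+d(x)>0$. In time $n^{2+O(\gamma)}$ one can find, with high probability, a
number $c_0$ and a network $x'$ on a metric with $O(N/n^\gamma)$ points such that
\begin{enumerate}
\item[(a)] $c_0+2c(x')\le2c(x)+O(k\eta\ell)$;
\item[(b)] $\mst'+d(x')=O(k^2\ell)$, where $\mst'$ refers to the new metric; and
\item[(c)] every rounding of $x'$ yields a rounding of $x$ that costs at most $c_0$
more.
\end{enumerate}
The constants in (a) and (b) do not depend on $\eta$, and $x'$ has $O(N\log n)$
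edges.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse}, and call the result $x$ again. Let $D$ be as in
Lemma~\ref{lem:graph}. Put $J=\lceil D/\eta\rceil$, $C=2^J$ and
$s_i=2^i\ell n^\gamma/N$ for $0\le i<J$. Since
$\sum_is_i\,x(\{e:d(e)>s_i\})\le2d(x)$, some $s=s_i\le\ell$ satisfies
\begin{equation}\label{eq:long}
 Ds\cdot x(\{e:d(e)>s\})=O(\eta\ell).
\end{equation}

\noindent\emph{Hubs and parts.}
Take a tour of length at most $2\ell$ through all points. Cut it into $O(\ell/s)$
consecutive \emph{cells}, each of length at most $s$. Let $H$ be the graph on the
cells in which two cells are adjacent if they have points at distance at most $s$.

Apply Lemma~\ref{lem:graph} to each component of $H$ with at least $1/\eta$ cells.
The points of a component of $H[W]$ form a \emph{hub}, and those of a component of
$H-W$ form a \emph{part}. Choose a \emph{representative} point in every cell of $W$.
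In each smaller component of $H$, make one point a hub and a representative, and let
the other points form one part.

Buy $k$ copies of a spanning tree of links in each hub, of length at most $2s$ per
cell. This costs $O(k\eta\ell)$. Cuts that split a hub are now satisfied, so we treat
each hub as one vertex.

Every point $p$ is within distance $R=(2D+1)s$ of a representative $\pi(p)$, which
lies in its own hub or in a hub adjacent to its part. Replace every edge $pq$ longer
than $s$ by the path $p,\pi(p),\pi(q),q$ of the same value. The two outer edges are
links. The middle edge stands for the old edge together with two more links, and is
priced accordingly. By \eqref{eq:long}, price and length grow by $O(\eta\ell)$. Edges
of length at most $s$ join equal or adjacent cells. Hence every part is now attached
to the rest of the network only through its one or two hubs.

For a part with two hubs, take a shortest path of $H$ between them through the
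part, and let $h,h'$ be the representatives at its ends. By
Lemma~\ref{lem:graph}(a) the path has at most $2D+1$ edges. So $\Delta=d(h,h')$ is
$O(R)$. It is also $O(s)$ times the number of cells of the part, and so the values
$\Delta$ sum to $O(\ell)$.

\medskip\noindent\emph{Removing the parts.}
Let $\xi=1/\lceil n^{2\gamma}\rceil$. The parts have $O(N\log n)$ vertices and edges
in total, and
\begin{equation}\label{eq:small}
 \xi R\cdot N\log n=o(\ell).
\end{equation}
For each part with two hubs and more than $1/\xi$ vertices and edges, buy $k$ links
$hh'$ and merge the two hubs. This costs $o(\ell)$ by \eqref{eq:small}. Round every
part that now has one hub by Lemma~\ref{lem:one}, and remove it. The additive errors
again sum to $o(\ell)$. Replace the other parts by gadgets, one at a time, using
Lemma~\ref{lem:gadget}. Each replacement takes time $n^{O(\gamma)}$ plus one maximum
flow on $\tilde O(N)$ edges. All values remain multiples of $1/Q$.

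\medskip\noindent\emph{The new network.}
The points of $x'$ are the representatives and the inner vertices of the gadgets.
There are $O(\ell/s)=O(N/n^\gamma)$ of them. Attach each gadget at its points $h$ and
$h'$. Place its inner vertex $w$ at the end of a new pendant segment of length
$k\Delta$ at $h$. Keep the middle edges of the rerouted paths. Within each hub, join
the representatives by $k$ copies of a tree of value $1$ and price $0$, following the
edges of $H$ and the merging links. Summing the lengths gives (b).

Given a rounding of $x'$, contract the hubs and undo the replacements in reverse
order by Lemma~\ref{lem:gadget}(b). If there is a link at some $w$, moving it to $h$
saves $k\Delta$. This pays for the $k$ links $hh'$ that the lemma requires. This
proves (c), where $c_0$ is the sum of all prices paid above and of the constants
from Lemma~\ref{lem:gadget}. Adding up the losses gives (a).
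\end{proof}

\section{Concluding remarks}\label{sec:end}

It remains to assemble the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Truncate $x$ at $k$ and split it into edges of value at most $1$, with $c=d$. Let
$\ell=\mst+d(x)$. Apply Lemma~\ref{lem:stage} with a parameter $\eta'$ until
$O(n^\gamma)$ points remain, or until all distances are $0$. This takes
$O(1/\gamma)$ stages. Round the last network by Lemma~\ref{lem:sparse} followed by
Jain's algorithm, or by free links if all distances are $0$. Then undo the stages.
The total price is at most
\[
 2d(x)+\eta'\,(2k)^{O(1/\gamma)}\,\ell .
\]
Choose $\eta'$ so that the last term is at most $\eta\ell$, and rescale $\gamma$.
\end{proof}

To remove the additive term $\eta\,\mst$, we use the prize-collecting clustering
theorem of Bateni, Hajiaghayi and Marx~\cite{BHM}. Given a graph with edge lengths
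and vertex potentials $\phi\ge0$, it finds a subgraph $Z$ of length at most
$2\sum_v\phi(v)$ with the following property. For every subgraph $L$ there is a
vertex set $X$, of total potential at most the length of $L$, such that any two
vertices outside $X$ that are connected in $L$ are connected in $Z$. The algorithm
is the moat-growing and pruning procedure of~\cite{GW}, and it takes time
$O(n^2\log n)$ on $n$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the terminal metric, compute a forest of length at most $2\,\opt$ that connects
all pairs of positive requirement~\cite{GW}. Contract each of its trees $T$ to a
vertex of potential $kd(T)/\varepsilon$, and apply the clustering theorem. The
components of $Z$ partition the terminals into groups $K$. Each pair of positive
requirement lies within one group, and
\[
 \sum_K\mst(K)=O(k/\varepsilon)\,\opt .
\]

Fix an optimal solution. Let $L$ consist of a spanning tree on the terminals of
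each of its components, of total length at most $2\,\opt$. Let $X$ be the
corresponding set of trees. The pairs inside the trees of $X$ are served by $k$
copies of those trees, at cost at most $2\varepsilon\,\opt$. Every other pair is
served by one component of the optimum, and each component is used in this way by
only one group. So the groups have separate solutions of total cost at most
$(1+2\varepsilon)\opt$.

Take such a solution for a group $K$. Double it, split off all vertices outside $K$
while preserving local connectivities~\cite{Ma,GB}, and halve it. This gives a
fractional solution on $K$ of no greater cost. Hence
$\sum_K\lp(K)\le(1+2\varepsilon)\opt$.

Apply Lemma~\ref{lem:lp} and then Theorem~\ref{thm:round} to each group. Groups of
constant size are handled by Jain's algorithm. Run each computation $O(\log n)$
times and keep the cheapest feasible result. With high probability the total cost
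is at most
\[
 \sum_K\big(2\,\lp(K)+O(k\eta)\mst(K)\big)
 \le\big(2+4\varepsilon+O(k^2\eta/\varepsilon)\big)\opt .
\]
Take $\eta\le\varepsilon^2/k^2$, and rescale $\varepsilon$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:graph}]
Run Dijkstra's algorithm from every terminal, apply Theorem~\ref{thm:main}, and route
the chosen pairs along the shortest-path trees.
\end{proof}

Three questions remain. First, can the running time be made polynomial in $k$, or
independent of it? The bound on $k$ enters through the cost of the hubs and through
the value of tight cuts. Second, can edge duplication be avoided?
Lemma~\ref{lem:gadget} already buys each edge at most once, but the hubs are built
from links. Third, can the ratio $2+\varepsilon$ be reached in time almost linear
in $|E|$ on sparse graphs?

\end{document}
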